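# Black-box complexity of finding several critical points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topology forces a smooth function on a closed manifold $X$ to have many critical points. On the $n$-torus there are at least $n+1$, and at least $2^n$ if they are nondegenerate. We ask how many can be found when the function and its gradient are given as subroutines. For every closed connected Riemannian manifold of dimension $n\ge 12$, the answer depends only on the fundamental group.

Let the gradient be $M$-Lipschitz. We seek points with gradient norm at most $\epsilon$, pairwise at least $(\epsilon/M)^{3/4}$ apart. Put $\nu=2$ if $\pi_1(X)$ is trivial, $\nu=3$ if it is free and nontrivial, and $\nu=4$ otherwise. For large $M/\epsilon$, we find $\nu$ such points with $O((M/\epsilon)^4)$ evaluations. Finding $\nu+1$ requires $\Omega((M/\epsilon)^{cn})$ evaluations, even with randomization. Here $c>0$ is a small absolute constant, and the implied constants depend on $X$.

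Suppose the Hessian is also Lipschitz and available, and the algorithm may stop at a nearly degenerate approximate critical point. Then the same bounds hold, up to a logarithm, with $\nu$ replaced by $2+2d$, where $d$ is the least number of generators of $\pi_1(X)$.

## 1 Black box model on a manifold

Vavasis [1990] showed that an approximate local minimum on the $n$-dimensional cube can be found with a number of evaluations polynomial in $n$ and the inverse accuracy. For Brouwer fixed points the exponent must grow linearly with $n$ (Hirsch, Papadimitriou and Vavasis [1989]). His report ends by asking what happens on more complicated domains, and what explains the difference between the two problems.

On a more complicated domain there are more solutions. The theories of Morse and of Lusternik and Schnirelmann bound the number of critical points from below in terms of the topology of the domain. We determine how much of this guarantee an algorithm can collect at a cost whose exponent does not grow with the dimension. For example, a periodic function of $n$ variables has at least $n+1$ critical points. Four approximate ones can be found in time polynomial in $n$ and the inverse accuracy, but five cannot.

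Section 2 gives the algorithm, and Section 3 gives a family of functions on which no algorithm cheaply finds one more point. Section 4 treats nondegenerate functions. Section 5 compares the results with the existence theorems and with earlier work.

Throughout, $X$ is a known, closed, connected, smooth Riemannian manifold of dimension $n$. The function $f:X\to\mathbb R$ is $C^1$, and its gradient has a known *Lipschitz constant* $M$. This means that parallel transport along a geodesic of length $\ell$ carries $\nabla f$ at one end to within $M\ell$ of $\nabla f$ at the other. An *evaluation* returns $f(x)$ and $\nabla f(x)$ exactly. Only evaluations are counted, so computations in $\pi_1(X)$ are free. The lower bounds remain true if an evaluation returns the whole germ of $f$ at $x$.

**Definition.** *A point $x$ is **$\epsilon$-critical** if $\|\nabla f(x)\|\le\epsilon$. Two such points are **distinct** if their distance is at least $\rho=(\epsilon/M)^{3/4}$.*

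Some separation is needed, since every point within $\epsilon/M$ of a critical point is $\epsilon$-critical. We show in Section 5 that the classical counts survive with this choice of $\rho$. A shortcoming of the definition is that one very flat critical point may supply several distinct $\epsilon$-critical points. This can only help the algorithm, so it does not weaken the lower bounds.

We write $\lambda=M/\epsilon$ and $\pi=\pi_1(X)$. Let $d$ be the least number of generators of $\pi$, and put

$$
\nu=\begin{cases}2&\text{if }\pi\text{ is trivial},\\ 3&\text{if }\pi\text{ is free and nontrivial},\\ 4&\text{if }\pi\text{ is not free.}\end{cases}
$$

We always assume that $\lambda$ exceeds a threshold depending on $X$. Unless we say otherwise, implied constants may depend on $X$.

## 2 An algorithm for two, three or four critical points

We describe an algorithm CRIT1 for $n\ge5$. Dividing $f$ by $M$, we take $M=1$. The derivative of $f$ along a unit-speed geodesic is then 1-Lipschitz. Hence $\max f-\min f\le\operatorname{diam}(X)^2$, and

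$$
|f(x)-f(p)|\le3\rho^2\quad\text{if $p$ is $\epsilon$-critical and }\operatorname{dist}(x,p)\le2\rho. \tag{1}
$$

The algorithm keeps a list of distinct $\epsilon$-critical points, initially empty. Whenever it meets one that is distinct from all listed points, it adds it and starts over. It halts when the list has $\nu$ entries. So we describe one pass with $k<\nu$ listed points. We assume that every $\epsilon$-critical point met is less than $\rho$ from a listed one, and derive a contradiction.

Put $h=\epsilon/4$. If $x$ is not $\epsilon$-critical, let $s(x)$ be the point reached by following the geodesic in the direction $-\nabla f(x)$ for length $h$. Then

$$
f(s(x))\le f(x)-4h^2+h^2/2=f(x)-3.5h^2. \tag{2}
$$

A *descent* iterates $s$ until it stops at an $\epsilon$-critical point. This takes $O(\epsilon^{-2})$ evaluations. An *ascent* is a descent for $-f$.

We run descents in the universal cover $\tilde X$. Suppose their stopping points carry labels, and give each point the label of its stopping point. A *pair* consists of two points $a,b\in\tilde X$ with different labels and $\operatorname{dist}(a,b)\le h$. Its *height* is $\max(f(a),f(b))$.

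If neither point is $\epsilon$-critical, we can lower the pair. The points $s(a),s(b)$ still have different labels, and they are joined by a geodesic of length at most $3h$. On this geodesic $f$ exceeds the larger end value by at most $9h^2/8$. Two bisections, each costing one descent, therefore give a pair whose height is smaller by at least $2h^2$. We call this a *round*. All points of the geodesic lie within $4h$ of $a$. With (2), this shows that every point $x$ produced by rounds and subsequent descents from a pair $(a,b)$ of height $\eta$ satisfies

$$
f(x)\le\eta-\tfrac12h\operatorname{dist}(x,a). \tag{3}
$$

The same holds for a descent from a single point $a$, with $\eta=f(a)$.

Since $n\ge5$, general position gives four disjoint connected 2-complexes in $X$, each of whose inclusions induces an isomorphism of fundamental groups. Fix them in advance. Choose $\kappa>0$ so that they are more than $2\kappa$ apart, and so that different lifts of a point of $X$ are more than $\kappa$ apart. Subdivide them to have $O(\epsilon^{-2})$ vertices and edges of length at most $h$. As $k\le3$, one of them, $K$, is at distance at least $\kappa$ from every listed point.

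We have $h\kappa\gg\rho^2$. So (1) and (3) show that *a search begun on $K$ at height $\eta$ can stop only near listed points $p$ with $f(p)<\eta$.* The symmetric statement holds for ascents.

Number the list so that $f(p_1)\le\dots\le f(p_k)$. The pass begins with a descent and an ascent from every vertex $v$ of $K$. These show that $f(p_1)<f(v)<f(p_k)$, and in particular that $k\ge2$. Let $K_-$ be the subcomplex spanned by the vertices with $f\le f(p_2)$, and let $K_+$ be spanned by the others. If $k=2$, then $K_+$ is empty. Searches begun on $K_-$ stop only near $p_1$. We label a stopping point in $\tilde X$ by the nearby lift of $p_1$.

Suppose some closed edge path in $K_-$ is not null-homotopic in $X$. The two ends of a lift differ by a nontrivial deck transformation, and so do their labels. Hence some lifted edge is a pair, and the descents already made identify one. Apply rounds to it. After $O(\epsilon^{-2})$ rounds one member, say $a$, is $\epsilon$-critical. Then $b$ is within $2\rho$ of one lift of $p_1$, but its descent stops near another. That descent travels at least $\kappa-3\rho$, so it lowers $f$ by at least $3h(\kappa-3\rho)>6\rho^2$. This contradicts (1).

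Thus every loop in $K_-$ is null-homotopic in $X$, and hence in $K$. The same argument with ascents and $p_3$ applies to $K_+$. If $k=2$, it follows that $\pi$ is trivial, contrary to $k<\nu$.

If $k=3$, cover $K$ by two open sets that deformation retract onto $K_-$ and $K_+$. Form a graph with a vertex for each component of either set and an edge for each component of their intersection. By van Kampen's theorem, $\pi_1(K)$ maps onto the fundamental group of this graph, with kernel normally generated by loops in the two sets. The kernel is therefore trivial and $\pi$ is free, again contrary to $k<\nu$.

A pass makes $O(\epsilon^{-2})$ descents and ascents, and there are at most four passes. We have proved the following.

**Theorem 1.** *Let $n\ge5$, and let $f:X\to\mathbb R$ have an $M$-Lipschitz gradient. For large $M/\epsilon$, the deterministic algorithm CRIT1 finds $\nu$ distinct $\epsilon$-critical points with $O((M/\epsilon)^4)$ evaluations.*

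When $\nu=4$, the proof needs only that $\pi_1(K)$ is not free and injects into $\pi$. On the flat torus $\mathbb R^n/\mathbb Z^n$ with $n\ge3$, we may use four parallel coordinate 2-tori and $\kappa=1/9$. Since $\operatorname{diam}(X)^2=n/4$, the bound becomes $O(n^2(M/\epsilon)^4)$, with absolute constants.

## 3 A lower bound for one more critical point

We construct a function on $X$ all but $\nu$ of whose critical points are nondegenerate with index between $2$ and $n-2$, and we hide each of those behind a search problem. Hiding is the main step. At a critical point of index 2, the directions in which $f$ decreases form a tube around a circle. At a regular point they form a ball. No deformation turns the one into the other, but we will do so with a few illegal moves, all made where the algorithm cannot find them.

The construction has a combinatorial part, an analytic part and a topological part. We assume $n\ge12$ and put $m=\lfloor(n-4)/8\rfloor$. The parameter $B\ge3$ is an odd integer. Constants do not depend on $B$ or on the random choices below.

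A *cell* is a relatively open face of the unit grid in a Euclidean space. A *complex* is a closed finite union of cells. A *sweep* passes from a complex $K$ to a complex $K'\subset K$ such that

$$
K\setminus K'=S\times(k,k+1]\quad\text{or}\quad S\times[k,k+1).
$$

Here the interval lies on any one coordinate axis, $k$ is an integer, and $S$ is a possibly empty union of cells in the other coordinates. An elementary collapse is a sweep. So is the product of a sweep with a union of cells, provided both results are complexes. We write $K\searrow K'$, or $K'\nearrow K$, if $O(B^2)$ sweeps lead from $K$ to $K'$.

We first fold a very large square into a small box. Let $J\subset\mathbb R^m$ be the segment from $-2e_1$ to $Be_1$, and let $P=J\cup[0,B]^m$. Clearly $P\searrow J$. Put $\Gamma_1=[0,B]$. Obtain a path $\Gamma_{j+1}$ from $\Gamma_j\times[0,B]$ by sweeping the strips over the odd-numbered edges of $\Gamma_j$ from the bottom to the top, and the other strips from the top to the bottom. This takes $2B$ sweeps. Each $\Gamma_j$ visits all vertices of $[0,B]^j$. It ends at $Be_1$ because $B+1$ is even.

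Adding the first two edges of $J$ to $\Gamma_m$ gives a path $\Gamma$ through all vertices of $P$, with the same ends as $J$, such that $P\searrow\Gamma$. Number its vertices $0,\dots,N$, where $N=(B+1)^m+1$. Put

$$
Q=P\times P,\qquad D=\Gamma\times\Gamma .
$$

Then $Q\searrow D$. We identify $D$ with the plane grid $[0,N]^2$. Every vertex of $Q$ is a vertex of $D$.

In $D$ we draw a riverbed like that of Vavasis, but at random. Put $L=N-3$, which is even. Let $r_0=(0,1)$ and $r_1=(1,1)$. Let the steps $r_{i+1}-r_i$, for $1\le i<L$, be chosen independently and uniformly from $(1,0)$ and $(0,1)$. The following is a standard random-walk argument (compare Aldous [1983] and Aaronson [2006]).

**Lemma 1.** *An algorithm that asks $k\le L/4$ questions of the form "is this vertex one of the $r_i$?" asks about $r_L$ with probability $O(k^{3/2}L^{-1/2})$.*

**Proof.** Fix the algorithm's random choices and put $\ell=\lfloor(L-2)/k\rfloor$. Consider a modified run in which question $j$ is answered "yes" only for $r_0,\dots,r_{1+j\ell}$. In that run, question $j$ depends only on $r_0,\dots,r_{1+(j-1)\ell}$. It receives a false answer only if it predicts the walk more than $\ell$ steps ahead, which has probability $O(\ell^{-1/2})$. The two runs agree up to the first false answer, and a question about $r_L$ would receive one. ∎

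The *riverbed* is the union of the closed unit squares with lower left corners $r_0,\dots,r_L$. It is a disc that meets $\partial D$ in the closure of the edge $e=\{0\}\times(1,2)$. The rest of its boundary consists of two *banks*. The upper bank starts at $(0,2)$, the lower starts at $(0,1)$, and they meet only at $v^*=r_L+(1,1)$.

Let $I^2$ be the unit square and $C$ its boundary. Let $\alpha,\beta$ be the two closed arcs of $C$ from $y_0=(0,0)$ to $y_1=(1,1)$. Assign to each cell $\tau$ of $D$ the set

$$
F(\tau)=\begin{cases}
I^2&\text{if }\tau=v^*,\\
\alpha\ \text{ or }\ \beta&\text{on the rest of the upper or lower bank, respectively},\\
\{y_1\}&\text{on the rest of the riverbed},\\
\{y_0\}&\text{elsewhere.}
\end{cases}
$$

Passing to a face can only enlarge $F$, so $G=\bigcup_\tau\tau\times F(\tau)$ is a complex. Define also

$$
Z=Q\times I^2,\qquad Y=Q\times C,\qquad Y^*=Y\cup(v^*\times I^2),\qquad A=G\cap(\partial D\times I^2).
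$$

Then $A\subset G\subset Y^*$ and $A\subset Y$. The loop $A$ does not depend on the riverbed. Let $o=((0,0),y_0)$, a vertex of $A$, and let $C_0=\{(0,0)\}\times C$. We need two facts about these complexes.

First, $Z\searrow G$. Indeed $Z\searrow D\times I^2$. Then, for the cells $\tau$ of dimension $2$, $1$ and $0$ in turn, collapse the fiber $I^2$ onto $F(\tau)$. Cells with the same dimension and the same $F(\tau)$ are treated together, so this takes $O(1)$ sweeps.

Second, $A$ can be turned into $Y$ by $O(B^2)$ sweeps and reverse sweeps, all inside $Y$. To see this, write $A=((\partial D\setminus e)\times y_0)\cup\omega$, where

$$
\omega=((0,2)\times\alpha)\cup(e\times y_1)\cup((0,1)\times\beta).
$$

Apply $\Gamma\nearrow P\searrow J$ to each side of $\partial D$. This does not involve the corners or $\bar e$, and it replaces $\partial D\setminus e$ by $\partial(J\times J)\setminus e$. Next use

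$$
\partial(J\times J)\setminus e\ \nearrow\ J\times J\ \searrow\ \bar e ,
$$

keeping $\omega$ fixed. Finally, $(\bar e\times y_0)\cup\omega\nearrow\bar e\times C\nearrow Y$.

We now work in $Q\times Z\times[0,3]\subset\mathbb R^{4m+3}$. Write its points as $(a,b,y,u)$, with $a,b\in Q$, $y\in I^2$ and $u\in[0,3]$.

**Lemma 2.** *There are complexes $K_0,\dots,K_T$ in this set, with $T=O(B^2)$, such that $K_0$ is the boundary of a unit square and $K_T$ is a vertex, both independent of $B$ and the riverbed. Moreover:*

*(a) Consecutive complexes differ by a sweep or a reverse sweep, except in five moves. Every cell changed in those five moves has $a=r_L$ or $b=v^*$.*

*(b) For a cell having $(a,b,y,u)$ as a vertex, membership in each $K_t$ is determined by which vertices of $D$ within maximum-norm distance 2 of $a$ or $b$ are among the $r_i$.*

**Proof.** We first show how to make a circle out of nothing, together with a by-product. Let $(V_0,E_1,V_1,E_2,V_2,E_3,V_3)$ denote

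$$
\bigcup_i V_i\times\{i\}\ \cup\ \bigcup_i E_i\times(i-1,i)\ \subset\ Z\times[0,3].
$$

This is a complex when the entries are complexes and $E_i\subset V_{i-1}\cap V_i$. Provided these conditions persist, two operations are sweeps: (i) a sweep of one entry, and (ii) removing the same cells from two adjacent entries. Starting from the vertex $o\times\{0\}$, proceed as follows.

$$
\begin{array}{cll}
\nearrow&(Z,Z,Z,Z,Z,Z,Z)&\\
\searrow&(Y,Y,Y,Y,Y,Y,Z)&\text{(ii) three times}\\
\to&(Y,Y,Y,Y,Y,A,Z)&\text{(i), by the second fact}\\
\searrow&(Y,A,A,A,A,A,Z)&\text{(ii) twice}\\
\Rightarrow&(Y^*,A,A,A,A,A,Z)&\text{exceptional}\\
\nearrow&(Y^*,G,G,G,G,A,Z)&\text{(ii) twice}\\
\nearrow&(Y^*,G,Z,Z,Z,A,Z)&\text{(i) on }V_1,V_2,E_2,\text{ by the first fact}\\
\searrow&(Y^*,G,G,o,Z,A,Z)&\text{(i) on }E_2,\text{ then }V_1\\
\searrow&(Y^*,o,o,o,Z,A,Z)&\text{(ii)}\\
\Rightarrow&(Y,o,o,o,Z,A,Z)&\text{exceptional}\\
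\searrow&(C_0,o,o,o,Z,A,Z)&\text{(i)}
\end{array}
$$

The two exceptional moves change only the open square over $v^*$. The vertex $o\times\{0\}$ is present throughout. The result is the circle $C_0$ together with a complex $U=(o,o,o,o,Z,A,Z)$ that meets it only at this vertex. We suppress the factor $\{0\}$ from now on.

Start with $K_0=r_0\times C_0$ and expand it to $(Q\times o)\cup(r_0\times C_0)$. Run the sequence above simultaneously over the vertices $a=r_2,r_4,\dots,r_L$. There is now a circle over each of $r_0,r_2,\dots,r_L$, and a copy of $U$ over each of these except $r_0$.

Delete $r_L\times(C_0\setminus o)$; this is one exceptional move. Move every remaining circle from $r_i$ to $r_{i+1}$, and then on to $r_{i+2}$. To move a circle along an edge, add the cylinder over that edge by a reverse sweep, and then remove it from the other end by a sweep. Grouping the edges of $Q$ by coordinate axis, interval on that axis, and direction of travel, we move all the circles with $O(B)$ sweeps.

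There is now nothing over $r_0$ except $o$, and there is a copy of $C_0\cup U$ over each of $r_2,\dots,r_L$. Undo the displayed sequence over these vertices, and collapse $Q\times o$ to $r_0\times o$. This proves (a).

Allowing empty sweeps, the schedule of moves is independent of the riverbed. The riverbed enters only through the sets $F(\tau)$ and through the vertices and edges of the path $(r_i)$. Each of these is determined by nearby vertices of $D$, and the index $i$ is determined by the coordinate sum of $r_i$. This proves (b). ∎

The shift of circles in this proof is a finite version of Eilenberg's swindle. The hidden end of the riverbed takes the place of infinity.

We turn to the analytic part. Let move $j$ take place at constant speed during the middle half of the time interval $[j-1,j]$. During a sweep, let $K(t)=K'\cup(S\times(k,k+\theta])$, with $\theta$ running from 1 to 0. Treat the other orientation and reverse sweeps in the same way. The set $K(t)$ is a finite union of closed boxes. It has the following *gap property*: every line parallel to the sweep meets it in a set whose gaps have length at least 1. Indeed, over $S$ the closed set $K'$ contains the level $k$ and misses $(k,k+2)$.

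Put $\psi(w,t)=\min(\operatorname{dist}(w,K(t)),1/4)$. During an exceptional move, interpolate linearly between the two truncated distance functions instead. Keep $\psi$ constant in time outside $[0,T]$. Let $\bar\psi$ be the convolution of $\psi$ with a fixed smooth radial probability density supported in the ball of radius $\delta=10^{-6}$. Since $\psi$ is 3-Lipschitz, the derivatives of $\bar\psi$ of each fixed order are $O(1)$.

Write $[w]$ for a nearest lattice point to $w$. Every cell within distance $1/3$ of $w$ has $[w]$ as a vertex. Call $w$ *exceptional* if $[w]$ has $a=r_L$ or $b=v^*$.

**Lemma 3.** *If $w$ is not exceptional and $0.1\le\bar\psi(w,t)\le0.2$, then $\|\nabla_w\bar\psi(w,t)\|=\Omega(1)$.*

**Proof.** The $\delta$-ball about $(w,t)$ sees at most one move. An exceptional move does not change $\psi$ on this ball and may be treated as an empty sweep. Let $i$ be the sweep coordinate, and use a prime for the other coordinates.

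On the ball, $0.09\le\psi\le0.21$. At almost every $(\tilde w,\tilde t)$ in it, $\nabla_w\psi$ is the unit vector along $\tilde w-z$, where $z$ is the projection of $\tilde w$ onto a nearest box of $K(\tilde t)$. For $j\ne i$, the coordinate $z_j$ is either $\tilde w_j$ or $[w]_j$. So the vector $\xi=w'-[w]'$ satisfies

$$
\langle\tilde w'-z',\xi\rangle\ge\|\tilde w'-z'\|^2-\delta. \tag{4}
$$

Call $z$ *axial* if $\|\tilde w'-z'\|\le0.01$. In that case $|\tilde w_i-z_i|\ge0.08$. We claim that $\tilde w_i-z_i$ has the same sign for all axial points.

Suppose two axial points have opposite signs. The projections of their boxes to the primed coordinates are closed grid cells within $0.011$ of $w'$. These cells have a common point within $0.03$ of $w'$. The two sets $K(\tilde t)$ are nested. So the line over the common point meets the larger set above and below the level $w_i$, at points less than 1 apart. By the gap property it contains the segment between them. Then $w$ is within $0.03$ of that set, contradicting $\psi\ge0.09$.

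Let $V=\xi\pm10^{-4}e_i$, using the common sign, or either sign if there are no axial points. By (4), $\langle\tilde w-z,V\rangle\ge5\cdot10^{-6}$ for both axial and other $z$. Averaging over the ball proves the lemma, since $\|V\|=O(1)$. ∎

**Lemma 4.** *Let $q$ be a nondegenerate quadratic form on $\mathbb R^n$ with index between $2$ and $n-2$. For each riverbed there is a smooth function $f_q$ with these properties.*

*(a) It equals $q$ outside a fixed ball. On that ball its derivatives of order at most three are $O(B^6)$.*

*(b) Each $x$ has an associated set of $O(1)$ vertices of $D$, independent of the riverbed. The germ of $f_q$ at $x$ is determined by which of them are among the $r_i$.*

*(c) If $r_L$ is not in the set associated with $x$, then $\|\nabla f_q(x)\|=\Omega(B^{-2})$.*

**Proof.** First consider a form $q_1$ of index 2 on $\mathbb R^{4m+4}$. We use polar coordinates $(r,\omega)$ and a stereographic coordinate $v\in\mathbb R^{4m+3}$ on the unit sphere.

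Fix a smooth function $\zeta$ that equals $-1$ below $0.1$, equals $1$ above $0.2$, and has positive derivative in between. For $1\le r\le2$ put

$$
\Phi_r(\omega)=\zeta\big(\bar\psi(\mu(r)\,v,\ t(r))\big).
$$

On the first third of this interval, $t=T$ and $\mu$ rises from 1 to $B$. On the second, $\mu=B$ and $t$ falls from $T$ to 0. On the last, $\mu$ returns to 1. Make these changes smooth, and constant near the ends of each third.

Then $\Phi_r=1$ outside a fixed ball in the coordinate $v$, so $\Phi$ is smooth on the sphere. Its derivatives of order at most three are $O(B^6)$, because $T=O(B^2)$. Where $w=\mu v$ is not exceptional, Lemma 3 and the chain rule give

$$
|\partial_r\Phi|=O(B^2)\,\|\nabla_\omega\Phi\|,\qquad\text{and}\qquad\|\nabla_\omega\Phi\|=\Omega(1)\ \text{ if }|\Phi|\le\tfrac12 .
$$

Put $f_1=r^2\Phi_r(\omega)$. Its tangential gradient is $r\nabla_\omega\Phi$, and its radial derivative is $2r\Phi+r^2\partial_r\Phi$. If $|\Phi|\le1/2$, the tangential gradient has norm $\Omega(1)$. Otherwise $1\le|2r\Phi|=O(B^2)\|\nabla f_1\|$. This gives (c) on the shell $1\le r\le2$, and Lemma 2(b) gives (b).

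The functions $\Phi_1,\Phi_2$ do not depend on $B$ or the riverbed, and both have 0 as a regular value. The negative set of $\Phi_1$ is a ball. That of $\Phi_2$ is isotopic to a round tube about a circle. To see the latter, consider the half-spaces bounded by the subspace perpendicular to the square at its center. Each meets $K_0$ in one point $p$. If $w$ lies in that half-space and $z$ is a nearest point of $K_0$, then $\langle w-z,w-p\rangle\ge\|w-z\|^2$. Hence $\bar\psi$ increases along rays from $p$ across the relevant levels, and the cross-sections of the negative set are star-shaped discs.

Two functions on the sphere with 0 as a regular value and isotopic negative sets can be joined through functions with 0 as a regular value. One applies the isotopy and then interpolates linearly. In this way join $\Phi_2$ to the restriction of $q_1$, and $\Phi_1$ to the restriction of a nonzero linear function.

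Use these two fixed families for $r\ge2$ and $r\le1$, traversing them slowly in the variable $\log r$. By compactness, $|\Phi|$ is bounded below wherever $\nabla_\omega\Phi=0$. So $r^2\Phi_r$ has no critical points on these pieces once $|r\partial_r\Phi|$ is small enough. Near the origin, where $\Phi$ is the linear function, replace $r^2$ by a function with positive derivative that is a multiple of $r$ near 0. Then $f_1$ is linear near the origin, equals $q_1$ outside a fixed ball, and satisfies (a)–(c). Also $f_1-q_1=O(1)$.

For general $q$, we may change sign so that the index is at most $n/2$. There are then at least $4m+2$ positive squares, and we can write $q=q_1(x)+q_2(z)$. Put

$$
f_q=q+\chi(z)\,(f_1-q_1)(x),
$$

where $\chi$ is a fixed compactly supported smooth function with $\|\nabla\chi\|\le1$ that equals 1 on a large ball. For $z$ in that ball, $\nabla_xf_q=\nabla f_1$. For $z$ outside it, $\|\nabla_zf_q\|\ge\|\nabla q_2\|-O(1)\ge1$. ∎

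We turn to the topological part. The next lemma is a version of the fusion of critical points due to Takens [1968]. We prove it because we need linear growth of the gradient.

**Lemma 5.** *Let $g$ be a Morse function. Let $\gamma$ be an embedded smooth arc in a level set, with regular endpoints, that is a straight line in a Morse chart at each critical point on it. Then $g$ can be changed in an arbitrarily small neighborhood of $\gamma$ so that it has just one critical point $p$ there. The new gradient is Lipschitz, and its norm near $p$ is $\Omega(\operatorname{dist}(\cdot,p))$.*

**Proof.** Take the level to be 0. Choose coordinates around $\gamma$ in which it is a segment through the origin, and which are affinely related to the Morse charts near the critical points $p_i$. Let $\mathcal B$ be a smooth convex body obtained from the cylinder of small radius $\tau$ about $\gamma$ by rounding its ends at scale $\tau$.

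Suppose $x\in\partial\mathcal B$ and $\nabla g(x)=\theta\mathbf n$, where $\mathbf n$ is the outer normal. Then $\theta\ne0$, and we claim that $g(x)$ has the sign of $\theta$. Near $p_i$, Euler's identity for quadratic forms gives $2g(x)=\theta\langle\mathbf n,x-p_i\rangle=\theta\tau$. Elsewhere $|\theta|$ is bounded below independently of $\tau$. There is a point $a\in\gamma$ with $\|x-a\|=O(\tau)$ and $\langle\mathbf n,x-a\rangle=\Omega(\tau)$. Then $g(x)=\theta\langle\mathbf n,x-a\rangle+O(\tau^2)$, which proves the claim for small $\tau$.

Inside $\mathcal B$, replace $g$ by the extension of $g|_{\partial\mathcal B}$ that is homogeneous of degree two. By the claim, 0 is a regular value of $g|_{\partial\mathcal B}$. So the extension has no critical point except the origin, and homogeneity gives the stated bounds. On $\partial\mathcal B$ the inner and outer gradients have the same tangential part. Where that part vanishes, both normal parts have the sign of $g$. Thus no convex combination of the two gradients vanishes, and mollifying near $\partial\mathcal B$ creates no critical point. ∎

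We use the usual correspondence between handle decompositions and Morse functions, in which handles attached simultaneously give critical points on one level (Milnor [1965]). We also use Smale's handle trading, in the following form (Milnor [1965, §8]; Wall [1971]).

*Let $W$ be compact and connected, of dimension $n\ge6$, with two boundary components. Suppose the fundamental group of each maps onto $\pi_1(W)$. Then $W$ is built from a collar on one component by attaching handles with indices between $2$ and $n-2$.*

One cancels the 0-handles, trades the 1-handles for 3-handles, and repeats this from the other end. Call a critical point *middle* if the function is smooth near it and it is nondegenerate with index between $2$ and $n-2$.

**Lemma 6.** *(a) $X$ carries a Morse function with exactly $2+2d$ critical points that are not middle.*

*(b) $X$ carries a function with Lipschitz gradient and finitely many critical points, exactly $\nu$ of which are not middle. The norm of its gradient is at least a constant times the distance to the critical set.*

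**Proof.** Embed two disjoint wedges of $d$ circles, each generating $\pi$. Each has a neighborhood consisting of one 0-handle and $d$ 1-handles. By general position, handle trading applies to the complement of these neighborhoods. This proves (a), and also (b) when $\pi$ is trivial.

In this decomposition the $d$ points of index 1 lie on one level. That level with these points removed is a punctured sphere, hence connected, so an arc as in Lemma 5 passes through all of them. The same holds for the points of index $n-1$. Fusing each group proves (b) when $\pi$ is not free.

Now let $\pi$ be free of rank $d\ge1$. We first find disjoint, connected, simply connected, two-sided hypersurfaces $\Sigma_1,\dots,\Sigma_d$ with connected and simply connected complement. The method is standard (compare Browder and Levine [1966]).

Map $X$ to a wedge of $d$ circles, inducing an isomorphism of fundamental groups, and take the preimage of a regular value on each circle. Loops in this hypersurface or in its complement are null-homotopic in $X$. As in Section 2, the dual graph therefore has fundamental group $\pi$. Discarding the components that correspond to a spanning tree leaves $d$ connected hypersurfaces with connected complement.

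Choose loops generating their fundamental groups up to conjugacy. These bound disjoint embedded discs in $X$, transverse to the hypersurfaces. Perform ambient surgery along an innermost subdisc. This removes one circle of intersection and replaces the fundamental group of one hypersurface by its quotient by that circle. The hypersurfaces and their complement stay connected. Repeating this kills all the generators. Let $V$ be the complement of open collars $\Sigma_i\times(-1,1)$. Then $\pi\cong\pi_1(V)*F_d$, where $F_d$ is free of rank $d$. By Grushko's theorem, $V$ is simply connected.

Take a ball $O$ inside $V$, and disjoint thickened arcs $T_i^\pm$ in $V$ from $\partial O$ to $\Sigma_i\times\{\pm1\}$. Take small open discs $\Delta_i\subset\Sigma_i$ away from their ends. Put

$$
W_-=O\cup\bigcup_iT_i^-\cup\bigcup_i(\Sigma_i\setminus\Delta_i)\times[-1,1].
$$

Attach to $W_-$, simultaneously, the 1-handles $T_i^+$ and the $(n-1)$-handles $\bar\Delta_i\times[-1,1]$. Let $W_+$ be the closure of the rest of $X$. Both $W_-$ and $W_+$ are simply connected and have connected boundary. Apply handle trading to each with a ball removed. We obtain a Morse function whose critical points are one minimum, one maximum, some middle points, and $2d$ points on a single level.

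That level with its critical points removed is $\partial W_-$ with the attaching spheres removed. It has a central component and one further component for each side $\Sigma_i\times\{1\}$. A line in the level set through either of the two critical points belonging to $\Sigma_i$ passes between the central component and the $i$th one. So an arc can go out through one of these points and return through the other, for $i=1,\dots,d$ in turn. Lemma 5 fuses the $2d$ points, leaving three that are not middle. ∎

We now assemble the bad cases. Take the function $g$ of Lemma 6(b). In a Morse chart at each middle point, replace the quadratic form $q$ by $\tau^2f_q(\cdot/\tau)$, where $\tau$ is a small fixed number. Use the same random riverbed in all charts. The resulting function $f$ has a gradient with Lipschitz constant $O(B^6)$.

Given $\lambda$, and a small constant $c_0>0$, put

$$
M=c_0\lambda^{1/4},\qquad\epsilon=M/\lambda=c_0\rho .
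$$

Choose an odd $B=\Theta(\lambda^{1/24})$ for which the Lipschitz constant is at most $M$. Other values of $M$ with the same $\lambda$ follow by scaling $f$.

For small $c_0$, every $\epsilon$-critical point outside the charts is within $\rho/3$ of one of the $\nu$ remaining critical points of $g$. So among any $\nu+1$ distinct $\epsilon$-critical points, one lies in a chart. Since $\epsilon=o(B^{-2})$, Lemma 4(c) says that its associated set contains $r_L$.

By Lemma 4(b), an evaluation can be simulated with $O(1)$ questions about the riverbed. After the algorithm halts, we ask about the sets associated with its $\nu+1$ outputs. By Lemma 1, success with probability above $1/3$ requires $\Omega(L^{1/3})=\Omega(B^{m/3})$ evaluations. This gives our main lower bound.

**Theorem 2.** *Let $n\ge12$ and $m=\lfloor(n-4)/8\rfloor$. For large $M/\epsilon$, there is a distribution on functions $f:X\to\mathbb R$ with $M$-Lipschitz gradient for which every randomized algorithm that outputs $\nu+1$ distinct $\epsilon$-critical points with probability above $1/3$ must make $\Omega((M/\epsilon)^{m/72})$ evaluations in the worst case.*

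The difficulty is not a shortage of solutions. Each modified chart contains an exact critical point, since the gradient has degree $\pm1$ on its boundary. By adding cancelling pairs of indices 2 and 3 to $g$, we can give the bad cases any fixed number of distinct critical points.

## 4 An improved algorithm when $f$ is nondegenerate

Morse's count exceeds that of Lusternik and Schnirelmann because nondegenerate critical points cannot be fused. The same improvement is available to an algorithm, for the points of index $1$ and $n-1$.

In this section $f$ is $C^2$, its gradient and its Hessian both have Lipschitz constant $M$, and an evaluation also returns the Hessian. An $\epsilon$-critical point is *nearly degenerate* if its Hessian has an eigenvalue of absolute value at most $3M(\epsilon/M)^{1/4}$. To *solve the Morse problem for $r$* is to output either $r$ distinct $\epsilon$-critical points or one nearly degenerate one.

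We give an algorithm CRIT2 for $r=2+2d$ and $n\ge3$. Take $M=1$ and put $\sigma=\epsilon^{1/4}$, so that $\rho=\sigma^3$ and $h=\sigma^4/4$. We keep a list as before, and halt if a new entry is nearly degenerate. Suppose the list has fewer than $2+2d$ entries. Replacing $f$ by $-f$ if necessary, we may assume that at most $d$ of them have index 0 or 1. Again we assume that a pass meets no new point and derive a contradiction.

For a listed point $p$, write $g$ and $H$ for the gradient and Hessian there, and put $q(v)=f(p)+\langle g,v\rangle+\frac12\langle Hv,v\rangle$. Taylor's theorem along geodesics gives

$$
|f(\exp_pv)-q(v)|\le\tfrac16\|v\|^3,\qquad\|\nabla f(\exp_pv)\|\ge\|g+Hv\|-\tfrac12\|v\|^2. \tag{5}
$$

If $\exp_pv$ is $\epsilon$-critical and $\|v\|\le2\sigma^2$, then $3\sigma\|v\|\le2\sigma^4+\sigma^2\|v\|$, so $\|v\|<\rho$. In particular, listed points are more than $2\sigma^2$ apart.

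The critical point $v_0=-H^{-1}g$ of $q$ has norm at most $\sigma^3/3$. If $p$ has positive index, define its *lower sphere*

$$
S_p=\{\exp_p(v_0+v_-):\ v_-\text{ in the negative eigenspace of }H,\ \|v_-\|=\sigma^2\}.
$$

By (5), $f\le f(p)-\sigma^5$ on $S_p$. Fix a point $p^\downarrow\in S_p$, and extend the descent step by putting $s(x)=p^\downarrow$ for $\epsilon$-critical points $x$ near $p$. By (1), this step also satisfies (2). Descents now stop only near listed points of index 0, so there must be at least one such point.

Form a graph whose vertices are the lifts to $\tilde X$ of the listed points of index 0. For each lift of a listed point of index 1, add an edge between the vertices reached by descents from the two points of its lower sphere. The group $\pi$ acts freely on this graph. If the graph were connected, $\pi$ would be a quotient of the fundamental group of the finite quotient graph. That graph has at most $d-1$ edges, so this is impossible.

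Label each point of $\tilde X$ by the component at which its descent stops. The group $\pi$ is generated by elements that move a given point by at most $2\operatorname{diam}(X)$. Hence two vertices at distance $O(1)$ have different labels, and bisection between them produces a pair.

We claim that every pair $(a,b)$, of height $\eta$, can be replaced by one of height at most $\eta-2h^2$. If neither point is $\epsilon$-critical, use a round from Section 2. Otherwise let $a$ be $\epsilon$-critical, near the lifted listed point $p$. Then $b$ is not $\epsilon$-critical, or it would have the same label.

The index of $p$ is not 0. If it were, (5) would give $f\ge f(p)+\sigma^5$ at distances between $\sigma^2$ and $2\sigma^2$ from $p$. Since $f(b)=f(p)+O(\sigma^6)$, the descent from $b$ could not cross this shell. It would stop near $p$, and the labels would agree.

So $p$ has positive index. Write $s(b)=\exp_p(v_0+v_-+v_+)$, splitting along the negative and positive eigenspaces. Here $\|v_\pm\|\le3\sigma^3$. Shrink $v_+$ to zero while stretching $v_-$ radially to length $\sigma^2$, in any direction if $v_-=0$. This traces a path from $s(b)$ to $S_p$. When $v_-$ has reached length $\ell$, the value of $q$ has fallen by at least $\frac32\sigma(\ell^2-\|v_-\|^2)$.

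For $\ell\le6\sigma^3$, the error in (5) is $O(\sigma^9)$. For larger $\ell$, the error is $O(\ell^3)$ and is smaller than the fall in $q$. Hence on the whole path

$$
f\le f(s(b))+O(\sigma^9)\le\eta-2h^2 .
$$

The bound $f\le\eta-2h^2$ also holds on $S_p$, because $\eta\ge f(a)\ge f(p)-3\sigma^6$.

If $p$ has index 1, both points of $S_p$ have the label of $a$, by the definition of the graph. If the index is larger, $S_p$ is connected, and we continue the path within it to $p^\downarrow$, which has the label of $a$. In either case the ends of the path have different labels. Bisection, with $O(\log\lambda)$ descents, gives the required pair.

The height can be lowered only $O(\lambda^2)$ times, which is the contradiction we sought. Each pass therefore finds a new point within $O(\lambda^4\log\lambda)$ evaluations.

For the lower bound, repeat the assembly of Section 3 with the Morse function of Lemma 6(a). Lemma 4(a) also bounds third derivatives, so $f$ is admissible. The threshold for near degeneracy is $3M\lambda^{-1/4}=3c_0$. For small $c_0$, no $\epsilon$-critical point outside the charts is nearly degenerate, and at most $2+2d$ of them are pairwise distinct. Any solution for $r=3+2d$ thus includes a point in a chart, and Lemma 1 applies as before. We summarize both bounds.

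**Theorem 3.** *Let $n\ge12$ and $m=\lfloor(n-4)/8\rfloor$, and let $M/\epsilon$ be large. Consider functions on $X$ whose gradient and Hessian are $M$-Lipschitz, with Hessians included in evaluations. The deterministic algorithm CRIT2 solves the Morse problem for $2+2d$ with $O((M/\epsilon)^4\log(M/\epsilon))$ evaluations. Every randomized algorithm that solves it for $3+2d$ with probability above $1/3$ needs $\Omega((M/\epsilon)^{m/72})$ evaluations in the worst case.*

## 5 Several critical points compared to local minima and fixed points

We first check that the classical counts hold for our notion of distinct points. Let $\operatorname{cat}(X)$ be the least number of open sets, each contractible in $X$, that cover $X$. Let $b(X)$ be the sum of the Betti numbers over any field.

**Proposition.** *For large $M/\epsilon$, exhaustive search with $O((M/\epsilon)^n)$ evaluations finds $\operatorname{cat}(X)$ distinct $\epsilon$-critical points. Under the hypotheses of Section 4, it solves the Morse problem for $b(X)$.*

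**Proof.** Take $M=1$. Evaluate on an $\epsilon/2$-net, and choose a maximal family $p_1,\dots,p_k$ of distinct $\epsilon$-critical net points. Every $\epsilon/2$-critical point lies within $2\rho$ of some $p_i$.

Suppose $k<\operatorname{cat}(X)$, so that $k=O(1)$. By (1), the values of $f$ on these balls lie in the interiors of disjoint intervals $[s,t]$ of length $O(\rho^2)$. Inside the band $s\le f\le t$, a gradient trajectory travels $O(\rho^2/\epsilon)=O(\sqrt\epsilon)$ before it leaves the band or meets one of the balls. So, after we remove balls of radius $O(\sqrt\epsilon)$ about the $p_i$ in that band, the set $\{f\le t\}$ flows into $\{f\le s\}$.

Category in $X$ is subadditive and does not decrease under deformation (see Cornea, Lupton, Oprea and Tanré [2003]). Crossing a band therefore raises the category of the sublevel set by at most the number of $p_i$ in it. There are no critical points between bands. This gives $\operatorname{cat}(X)\le k$, a contradiction.

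For the second statement, suppose no $p_i$ is nearly degenerate. The Lipschitz bound on the Hessian shows that each ball of radius $2\rho$ contains at most one critical point, and that this point is nondegenerate. The Morse inequalities give $k\ge b(X)$. ∎

Thus, when $\operatorname{cat}(X)>\nu$, finding $\nu+1$ points is a problem that always has a solution and costs $(M/\epsilon)^{\Theta(n)}$. The table gives some examples. The columns headed "found" are the thresholds of Theorems 1–3.

| $X$ | guaranteed | found | guaranteed, Morse problem | found, Morse problem |
|---|---|---|---|---|
| $\mathbb{CP}^k$ | $k+1$ | 2 | $k+1$ | 2 |
| $S^1\times\mathbb{CP}^k$ | $k+2$ | 3 | $2k+2$ | 4 |
| $\mathbb{RP}^n$ | $n+1$ | 4 | $n+1$ | 4 |
| $\mathbb R^n/\mathbb Z^n$ | $n+1$ | 4 | $2^n$ | $2n+2$ |

The third row is the nonlinear eigenvalue problem for an even function on a sphere.

For a single critical point, much sharper bounds are known. Gradient descent on a manifold uses $O(\lambda^2)$ evaluations (Boumal, Absil and Cartis [2019]). This exponent is optimal in high-dimensional Euclidean space (Carmon, Duchi, Hinder and Sidford [2020]). Following Bubeck and Mikulincer [2020] and Hollender and Zampetakis [2023], Ou, Paudice and Wang [2027] determined the randomized exponent on the cube in every fixed dimension $n\ge3$. All of these exponents are at most two.

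Methods for finding further critical points have mostly been studied for convergence; see Moré and Munson [2004] and Lewis and Pang [2011]. The idea of bisecting between points with different fates is not ours. It appears in the mountain pass algorithm of Barutello and Terracini [2007] and in the edge tracking of Skufca, Yorke and Eckhardt [2006]. Theorem 1 also has a topological antecedent. Dranishnikov, Katz and Rudyak [2008] proved that a closed manifold of dimension at least three whose fundamental group is not free has $\operatorname{cat}(X)\ge4$ in our normalization.

The closest lower bound we know is due to Bernasconi, Castiglioni, Celli and Hollender [2026], building on Bernasconi and Castiglioni [2026]. They show that stationary points of a min-max problem with $k$ variables on each side need $2^{k^{\Omega(1)}}$ evaluations at inverse polynomial accuracy. Their construction places copies of one hard problem at the nodes of another, and Lemma 2 borrows that plan. Our theorems need a construction that fits inside a Morse chart and works down to index two. Su, Zhang and Zhao [2026] prove an exponential deterministic bound for locating a saddle in Euclidean space under a uniform nondegeneracy hypothesis. We know of no earlier result that determines how many of the critical points forced by topology can be found.

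These results suggest an answer to Vavasis's question about fixed points. The existence of an objective function does not by itself make a search easy. In dimension at least 12, the points that can be guaranteed at a dimension-independent exponent are those forced by compactness and by the fundamental group, which descent and bisection can detect. Every further point can be made to cost $(M/\epsilon)^{\Omega(n)}$, like a Brouwer fixed point.

## 6 Conclusions

On closed connected manifolds of dimension at least 12, we have determined how many distinct approximate critical points can be found before the exponent of $M/\epsilon$ begins to grow with the dimension. The number is two, three or four, according to whether the fundamental group is trivial, free or neither. For the Morse problem it is $2+2d$.

Our lower exponent is about $n/576$, so it exceeds the upper exponent 4 only in dimensions above two thousand. What is the true exponent, and in which dimension does the jump first appear? Is the exponent 4 in Theorem 1 optimal?

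We have also left the dependence of the lower bounds on $X$ unspecified. Does a fifth critical point on the torus already need exponentially many evaluations when $M/\epsilon$ is polynomial in $n$? Finally, what is the corresponding classification for KKT points on manifolds with boundary, where the symmetry between $f$ and $-f$ is lost?
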